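\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\scal}[2]{\langle{#1}\mid{#2}\rangle}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\KKK}{\boldsymbol{\mathcal K}}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\jj}{\mathrm j}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\wh}{\widehat}
\newcommand{\va}{\boldsymbol a}\newcommand{\vb}{\boldsymbol b}
\newcommand{\vd}{\boldsymbol d}\newcommand{\ve}{\boldsymbol e}
\newcommand{\vf}{\boldsymbol f}\newcommand{\vg}{\boldsymbol g}
\newcommand{\vh}{\boldsymbol h}\newcommand{\vk}{\boldsymbol k}
\newcommand{\vp}{\boldsymbol p}\newcommand{\vq}{\boldsymbol q}
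\newcommand{\vr}{\boldsymbol r}\newcommand{\vs}{\boldsymbol s}
\newcommand{\vt}{\boldsymbol t}\newcommand{\vu}{\boldsymbol u}
\newcommand{\vx}{\boldsymbol x}\newcommand{\vy}{\boldsymbol y}
\newcommand{\vz}{\boldsymbol z}\newcommand{\vnu}{\boldsymbol\nu}
\newcommand{\vxi}{\boldsymbol\xi}\newcommand{\veps}{\boldsymbol\varepsilon}
\newcommand{\vA}{\boldsymbol A}\newcommand{\vB}{\boldsymbol B}
\newcommand{\vM}{\boldsymbol M}\newcommand{\vP}{\boldsymbol P}
\newcommand{\vR}{\boldsymbol R}\newcommand{\vS}{\boldsymbol S}
\newcommand{\vU}{\boldsymbol U}\newcommand{\vX}{\boldsymbol X}
\newcommand{\vZ}{\boldsymbol Z}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{condition}[theorem]{Condition}
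\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}

\title{The primal-dual backward reflected forward splitting algorithm\\ for possibly inconsistent monotone inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The primal-dual backward reflected forward algorithm of Bang, Papadimitriou and Nham is known to converge weakly when the underlying monotone inclusion has a solution. We remove this assumption. The differences of consecutive iterates always converge strongly to a fixed multiple of the element of minimal norm in the closure of the range of the Kuhn--Tucker operator, whether or not this element belongs to the range. The iterates converge weakly if there is a solution, and they tend to infinity in norm otherwise. These facts follow from nonasymptotic estimates for the last iterate, which hold on an enlarged and optimal range of step sizes. For the differences to converge, square-summable errors suffice, and the exponent two is optimal. On an infeasible convex minimization problem, the algorithm finds the smallest shift that restores feasibility and solves the shifted problem, provided that the latter has a Kuhn--Tucker point.
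\end{abstract}

\section{Introduction}

Primal-dual methods solve a composite monotone inclusion by splitting an associated Kuhn--Tucker operator on a product space. This approach was developed in \cite{BAC}, in \cite{CP} for Lipschitzian terms, and in \cite{Vu} for cocoercive terms. Bang, Papadimitriou and Nham \cite{BPN} treated both kinds of terms, evaluated inexactly, by a scheme built on the forward-reflected-backward method of Malitsky and Tam \cite{MT}. The convergence theorems in all these papers assume that a solution exists.

For methods that iterate an averaged nonexpansive mapping, the case without solutions is classical. The iterates divided by the iteration number, and the differences of consecutive iterates, converge to the minimal displacement vector up to sign \cite{Pazy,BR,BBR}. This is the basis of the work on inconsistent problems for the forward-backward method \cite{Moursi}, the Douglas--Rachford method \cite{BM16,BM24,LRY}, the Chambolle--Pock method \cite{ADLL,JMV} and graph splitting methods \cite{CLT}. That theory does not cover forward steps on an operator which is only monotone and Lipschitzian. For such steps, the usual Lyapunov function compares the iterates with a solution, and it does not compare two orbits with each other. We know of no counterpart of these results for the method of \cite{MT} or that of \cite{BPN}.

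We provide one for the following problem, which is \cite[Problem 1.1]{BPN} without its range condition.

\begin{problem}\label{p:1}
Let $m\geq1$, and let $\HH,\GG_1,\ldots,\GG_m$ be real Hilbert spaces. On $\HH$ we are given a point $z$, a maximally monotone operator $A$, a $\beta_0$-cocoercive operator $B$, and a monotone $\mu_0$-Lipschitzian operator $Q$. On each $\GG_i$ we are given a point $r_i$, a maximally monotone operator $A_i$, a $\beta_i$-cocoercive operator $B_i$, and a monotone $\mu_i$-Lipschitzian operator $Q_i$. Here $\beta_i>0$ and $\mu_i\geq0$ for $0\leq i\leq m$. The operators $L_i\colon\HH\to\GG_i$ are bounded, linear and not all zero. The primal inclusion is
\begin{equation}\label{e:pri}
z\in A\overline x+\sum_{i=1}^mL_i^*(A_i+B_i+Q_i)^{-1}(L_i\overline x-r_i)+B\overline x+Q\overline x,
\end{equation}
and the dual inclusion is
\begin{equation}\label{e:dual}
-r_i\in-L_i(A+B+Q)^{-1}\Big(z-\sum_{j=1}^mL_j^*\overline v_j\Big)+(A_i+B_i+Q_i)\overline v_i\qquad(1\leq i\leq m).
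\end{equation}
The problem is called \emph{consistent} if \eqref{e:pri} has a solution. Consistency is not assumed.
\end{problem}

The main result of \cite{BPN}, Theorem 3.3 there, concerns a consistent problem, perturbations of the single-valued operators with summable Lipschitz constants, and a step size $\gamma$ satisfying at least
\begin{equation}\label{e:old}
\frac1\gamma>\frac{1}{2\min_i\beta_i}+2\max_i\mu_i+2\Big(\sum_{i=1}^m\|L_i\|^2\Big)^{1/2}.
\end{equation}
It states that the primal-dual iterates $\vy_n$ converge weakly to a solution, that $\sum_n\|\vy_{n+1}-\vy_n\|^2<+\infty$, and that the values of the cocoercive operators converge square-summably.

Let $\vM$ be the Kuhn--Tucker operator, and let $\vnu$ be the element of minimal norm of $\overline{\ran}\,\vM$. For the same algorithm, with exact evaluations, we prove that for every $N\geq1$
\[
\|\vy_{N-1}-\vy_N-\gamma\vnu\|^2\leq c\inf_{(\vp,\vq)\in\gra\vM}\Big(\frac{(\|\vy_0-\vp\|+\epsilon_0)^2}{N}+\|\vq\|^2-\|\vnu\|^2\Big),
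\]
where $\epsilon_0$ measures the initial residual. The right-hand side tends to $0$ for every instance of Problem \ref{p:1}. Theorem \ref{t:1} gives this estimate with arbitrary errors, together with its consequences. It contains \cite[Theorem 3.3]{BPN} as the case $\vnu=0\in\ran\vM$ (Corollary \ref{c:1}). It also replaces \eqref{e:old} by a weaker condition, which is optimal for every choice of the constants $\beta_i$, $\mu_i$ and $\|L_i\|>0$.

Section \ref{s:2} fixes the notation and proves three lemmas. Section \ref{s:3} contains the convergence theorems and two examples showing that their hypotheses are sharp. Section \ref{s:4} treats infeasible minimization problems.

\section{Notation and Background}\label{s:2}

Our terminology is that of \cite{BC}. In particular, $J_A=(\Id+A)^{-1}$, and $\Gamma_0(\HH)$ is the class of proper lower semicontinuous convex functions on $\HH$. An operator $T$ is uniformly monotone at $x\in\dom T$ if there is an increasing function $\phi$, vanishing only at $0$, such that $\scal{x-y}{u-v}\geq\phi(\|x-y\|)$ for all $u\in Tx$ and $(y,v)\in\gra T$. For any sequence we write $\Delta\vz_n=\vz_n-\vz_{n-1}$.

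\begin{notation}\label{n:1}
Bold lowercase letters denote points of $\KKK=\HH\oplus\GG_1\oplus\cdots\oplus\GG_m$. For $\vx=(x,v_1,\ldots,v_m)$, put
\[
\begin{cases}
\vA\vx=(Ax-z)\times(A_1v_1+r_1)\times\cdots\times(A_mv_m+r_m),\\
\vS\vx=\big(Qx+\sum_{i=1}^mL_i^*v_i,\;Q_1v_1-L_1x,\ldots,Q_mv_m-L_mx\big),\\
\vB\vx=(Bx,B_1v_1,\ldots,B_mv_m),
\end{cases}
\qquad\vM=\vA+\vS+\vB.
\]
The operator $\vS$ is monotone and Lipschitzian, and $\vB$ is $\beta$-cocoercive with $\beta=\min_i\beta_i$. The operators $\vA$, $\vA+\vS$ and $\vM$ are maximally monotone \cite[Corollary 25.5]{BC}. Hence $\overline{\ran}\,\vM$ is convex \cite[Corollary 21.14]{BC}. We denote its element of minimal norm by $\vnu$ and set
\begin{equation}\label{e:Phi}
\vZ=\vM^{-1}\vnu,\qquad\Phi(\vq)=\|\vq\|^2-\|\vnu\|^2=\|\vq-\vnu\|^2+2\scal{\vq-\vnu}{\vnu}.
\end{equation}
The set $\vZ$ may be empty. We always have $\inf\Phi(\ran\vM)=0$.
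\end{notation}

It is immediate from the definitions that Problem \ref{p:1} is consistent if and only if $\zer\vM\neq\varnothing$, and that the components of a zero of $\vM$ solve \eqref{e:pri} and \eqref{e:dual}; see \cite{CP}.

In the rest of this section, $\vP$ is a bounded, self-adjoint, strongly positive operator on $\KKK$ such that the norms $|\vx|=\scal{\vx}{\vP\vx}^{1/2}$ and $|\vx|_*=\scal{\vx}{\vP^{-1}\vx}^{1/2}$ satisfy
\begin{equation}\label{e:Lip}
(\forall\vx,\vx'\in\KKK)\quad|\vS\vx-\vS\vx'|_*\leq|\vx-\vx'|.
\end{equation}
The first lemma combines the transportation formula of \cite{BSS} with a bound on the enlargement of a Lipschitzian operator, as in \cite{MS}.

\begin{lemma}\label{l:tr}
Let $\vx=\sum_jc_j\vx_j$ be a finite convex combination. Set $\vs=\sum_jc_j\vS\vx_j$ and $\chi=\sum_jc_j\scal{\vx_j-\vx}{\vS\vx_j-\vs}$. Then $|\vS\vx-\vs|_*^2\leq4\chi$.
\end{lemma}

\begin{proof}
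Take $\vz=\vx+\frac12\vP^{-1}(\vs-\vS\vx)$, so that $|\vz-\vx|=\frac12|\vs-\vS\vx|_*$. By monotonicity and \eqref{e:Lip},
\[
0\leq\sum_jc_j\scal{\vz-\vx_j}{\vS\vz-\vS\vx_j}=\chi+\scal{\vz-\vx}{\vS\vz-\vS\vx}-\tfrac12|\vs-\vS\vx|_*^2\leq\chi-\tfrac14|\vs-\vS\vx|_*^2.\qedhere
\]
\end{proof}

In the next lemma, \ref{l:i} is in the spirit of \cite{BH}, and \ref{l:iii} is known for nonexpansive mappings \cite{BM16}. Item \ref{l:ii} says that $\vS$ is nearly affine in the direction $\vnu$ wherever the residual is close to $\vnu$.

\begin{lemma}\label{l:nu}
The following hold.
\begin{enumerate}
\item\label{l:i} If $\inf_{(\vx',\vq')\in\gra\vM}\scal{\vx-\vx'}{\vq-\vq'}>-\infty$, then $\scal{\vq-\vnu}{\vnu}\geq0$. This applies whenever $\vq\in(\vA+\vS)\vx+\vB\vx''$ for some $\vx''\in\KKK$.
\item\label{l:ii} There exists $\vu\in\KKK$ with $|\vu|_*\leq|\vnu|$ such that, whenever $\vq\in(\vA+\vS)\vx+\vB\vx''$,
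\[
|\vS(\vx-\vnu)-\vS\vx-\vu|_*^2\leq4\scal{\vq-\vnu}{\vnu}.
\]
\item\label{l:iii} If $\vp\in\vZ$ and $t\geq0$, then $\vp-t\vnu\in\vZ$ and $\vB(\vp-t\vnu)=\vB\vp$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $k\geq1$ let $\vz_k=J_{k\vM}0$ and $\vnu_k=-\vz_k/k\in\vM\vz_k$. For $(\vx,\vq)\in\gra\vM$, monotonicity gives $\|\vnu_k\|^2\leq\scal{\vq}{\vnu_k}+\scal{\vq-\vnu_k}{\vx}/k$. Thus $(\vnu_k)$ is bounded and $\limsup\|\vnu_k\|\leq\|\vq\|$. It follows that $\limsup\Phi(\vnu_k)\leq0$. Since $\|\vnu_k-\vnu\|^2\leq\Phi(\vnu_k)$ by the projection theorem, $\vnu_k\to\vnu$. Consequently,
\begin{equation}\label{e:far}
(\forall\vx,\vq\in\KKK)\quad k^{-1}\scal{\vx-\vz_k}{\vq-\vnu_k}\to\scal{\vq-\vnu}{\vnu}.
\end{equation}

\ref{l:i}: The first claim follows from \eqref{e:far}. If $\vq\in(\vA+\vS)\vx+\vB\vx''$ and $(\vx',\vq')\in\gra\vM$, then the monotonicity of $\vA$ and the cocoercivity of $\vB$ give
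\begin{equation}\label{e:enl}
0\leq\scal{\vx-\vx'}{\vS\vx-\vS\vx'}\leq\scal{\vx-\vx'}{\vq-\vq'}+\|\vx-\vx''\|^2/(4\beta).
\end{equation}

\ref{l:ii}: By \eqref{e:Lip}, $\limsup|\vS\vz_k/k|_*\leq|\vnu|$. Let $\vu$ be a weak cluster point of $(\vS\vz_k/k)$. Lemma \ref{l:tr}, with weight $1-1/k$ at $\vx$ and weight $1/k$ at $\vz_k$, yields
\[
\Big|\vS\Big(\vx+\frac{\vz_k-\vx}{k}\Big)-\vS\vx-\frac{\vS\vz_k-\vS\vx}{k}\Big|_*^2\leq\frac4k\scal{\vx-\vz_k}{\vS\vx-\vS\vz_k}.
\]
Bound the right-hand side by \eqref{e:enl} with $(\vx',\vq')=(\vz_k,\vnu_k)$. Then pass to the limit along the subsequence defining $\vu$, using \eqref{e:far} and the weak lower semicontinuity of the norm.

\ref{l:iii}: For $(\vx,\vq)\in\gra\vM$ we have $\scal{\vx-\vp+t\vnu}{\vq-\vnu}\geq t\scal{\vq-\vnu}{\vnu}\geq0$. By maximality, $\vnu\in\vM(\vp-t\vnu)$. Finally, $0=\scal{t\vnu}{\vnu-\vnu}\geq\beta\|\vB\vp-\vB(\vp-t\vnu)\|^2$.
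\end{proof}

Fix $\alpha\in\left]0,1/2\right[$. We call a vector or scalar sequence $(\vz_n)_{n\in\mathbb Z}$ \emph{admissible} if it is constant for $n\leq0$. Its moving average is
\[
\wh\vz_n=\alpha\sum_{j\geq0}(1-\alpha)^j\vz_{n-j}=\alpha\vz_n+(1-\alpha)\wh\vz_{n-1}.
\]
This is a finite convex combination of terms of the sequence. Averaging commutes with shifts and with $\Delta$, and
\begin{equation}\label{e:av}
\Delta\wh\vz_n=\alpha(\vz_n-\wh\vz_{n-1}),\qquad\vz_n-\wh\vz_n=(\alpha^{-1}-1)\Delta\wh\vz_n.
\end{equation}
For an admissible sequence of numbers $\zeta_n\geq0$, summing geometric series gives
\begin{equation}\label{e:sums}
\sum_{n=0}^N\wh\zeta_n\leq\alpha^{-1}\sum_{n=0}^N\zeta_n,\qquad\sum_{n=1}^Nn\wh\zeta_n\leq\alpha^{-2}\Big(\zeta_0+\sum_{n=1}^Nn\zeta_n\Big).
\end{equation}

\begin{lemma}\label{l:av}
Let $(\vz_n)$ and $(\vz'_n)$ be admissible and satisfy $\scal{\vz_j-\vz_k}{\vz'_j-\vz'_k}\geq0$ for all $j,k$. Define their covariance by $C_n=\alpha\sum_{j\geq0}(1-\alpha)^j\scal{\vz_{n-j}-\wh\vz_n}{\vz'_{n-j}-\wh\vz'_n}$. Then the following hold.
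\begin{enumerate}
\item\label{a:i} $C_0=0$, $C_n\geq0$, and $\scal{\Delta\wh\vz_n}{\Delta\wh\vz'_n}\geq\alpha\Delta C_n+\alpha^2C_n$.
\item\label{a:ii} Suppose that $\vz'_n=\vS\vz_n$ for all $n$, and set $\vd_n=\Delta\vz_n$ and $\ve_n=\Delta\vz'_n$. Then $\chi_n=(1-2\alpha)\Delta C_n+2\alpha C_n$ is nonnegative and
\[
|\Delta\wh\ve_n|_*\leq|\Delta\wh\vd_n|+4\alpha\sqrt{\chi_n}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The covariance for arbitrary convex weights $(c_j)$ equals $\frac12\sum_{j,k}c_jc_k\scal{\vz_j-\vz_k}{\vz'_j-\vz'_k}$, so it is nonnegative. Let $\theta\in[0,1]$. Multiply the weights defining $\wh\vz_{n-1}$ by $\theta$ and give weight $1-\theta$ to the index $n$. By \eqref{e:av}, the resulting covariance is
\begin{equation}\label{e:mix}
\theta C_{n-1}+\theta(1-\theta)\alpha^{-2}\scal{\Delta\wh\vz_n}{\Delta\wh\vz'_n}.
\end{equation}

\ref{a:i}: For $\theta=1-\alpha$, \eqref{e:mix} equals $C_n$. Hence $\scal{\Delta\wh\vz_n}{\Delta\wh\vz'_n}=\alpha\Delta C_n+\alpha^2C_n/(1-\alpha)$.

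\ref{a:ii}: For $\theta=\alpha$, the second term of \eqref{e:mix} is the same as for $\theta=1-\alpha$. Thus \eqref{e:mix} equals $C_n-(1-2\alpha)C_{n-1}=\chi_n$. The corresponding means are $\vz_n-\wh\vd_n$ and $\vS\vz_n-\wh\ve_n$. By Lemma \ref{l:tr} and \eqref{e:Lip},
\[
|\ve_n-\wh\ve_n|_*\leq|\vS(\vz_n-\wh\vd_n)-\vS\vz_{n-1}|_*+2\sqrt{\chi_n}\leq|\vd_n-\wh\vd_n|+2\sqrt{\chi_n}.
\]
Multiply by $\alpha/(1-\alpha)\leq2\alpha$ and use \eqref{e:av}.
\end{proof}

\section{Main results}\label{s:3}

We write the algorithm of \cite{BPN} with arbitrary additive errors. The approximate operators used in \cite{BPN} are a special case, treated in Corollary \ref{c:1}.

\begin{algorithm}\label{a:1}
Choose $\gamma>0$ and starting points $x_0,y_{-1}\in\HH$ and $v_{i,0},w_{i,-1}\in\GG_i$. For $n\in\NN$, with $i$ running through $\{1,\ldots,m\}$, compute
\[
\left\lfloor
\begin{array}{l}
y_n=J_{\gamma A}(x_n+\gamma z)\\
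w_{i,n}=J_{\gamma A_i}(v_{i,n}-\gamma r_i)\\
x_{n+1}=y_n-\gamma\sum_{i=1}^mL_i^*(2w_{i,n}-w_{i,n-1})-\gamma(2Qy_n-Qy_{n-1}+By_n)+\varepsilon_{0,n+1}\\
v_{i,n+1}=w_{i,n}+\gamma L_i(2y_n-y_{n-1})-\gamma(2Q_iw_{i,n}-Q_iw_{i,n-1}+B_iw_{i,n})+\varepsilon_{i,n+1}.
\end{array}\right.
\]
\end{algorithm}

With $\vx_n=(x_n,v_{1,n},\ldots,v_{m,n})$, $\vy_n=(y_n,w_{1,n},\ldots,w_{m,n})$ and $\veps_n=(\varepsilon_{i,n})_{0\leq i\leq m}$, this reads
\begin{equation}\label{e:alg}
\vy_n=J_{\gamma\vA}\vx_n,\qquad\vx_{n+1}=\vy_n-\gamma(2\vS\vy_n-\vS\vy_{n-1}+\vB\vy_n)+\veps_{n+1}.
\end{equation}
The residual at step $n$ is
\[
\vt_n=\gamma^{-1}(\vx_n-\vy_n)+\vS\vy_n+\vB\vy_n\in\vM\vy_n.
\]
We put $\epsilon_0=\|\vt_0\|+\|\vy_0-\vy_{-1}\|$ and $\epsilon_n=\|\veps_n\|$ for $n\geq1$.

\begin{condition}\label{c:step}
The numbers $\delta_i=\gamma^{-1}-(2\beta_i)^{-1}-2\mu_i$, $0\leq i\leq m$, are strictly positive, and
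\[
4\sum_{i=1}^m\frac{\|L_i\|^2}{\delta_i}<\delta_0.
\]
\end{condition}

Under \eqref{e:old}, every $\delta_i$ exceeds $2(\sum_j\|L_j\|^2)^{1/2}$, so Condition \ref{c:step} holds.

\begin{theorem}\label{t:1}
Apply Algorithm \ref{a:1} to Problem \ref{p:1} under Condition \ref{c:step}. Then the following hold.
\begin{enumerate}
\item\label{t:i} There is a constant $c$, depending only on $\gamma$ and the numbers $\beta_i$, $\mu_i$, $\|L_i\|$, with the following property. For all $(\vp,\vq)\in\gra\vM$ and $N\geq1$, with $D_N=\|\vy_0-\vp\|+\sum_{n=0}^N\epsilon_n$,
\begin{align}
\|\vy_N+N\gamma\vnu-\vp\|&\leq c\big(D_N+N\sqrt{\Phi(\vq)}\big),\label{e:pos}\\
\|\vy_{N-1}-\vy_N-\gamma\vnu\|^2+\|\vt_N-\vnu\|^2&\leq c\Big(\frac{D_N^2}{N}+\frac1N\sum_{n=1}^Nn\epsilon_n^2+\Phi(\vq)\Big).\label{e:vel}
\end{align}
\item\label{t:ii} If $N^{-1}\sum_{n=1}^N\epsilon_n\to0$, then $\vy_n/n\to-\gamma\vnu$ strongly.
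\item\label{t:iii} If $\sum_n\epsilon_n^2<+\infty$, then $\vy_{n-1}-\vy_n\to\gamma\vnu$ and $\vt_n\to\vnu$ strongly. If in addition the problem is inconsistent, then $\|\vy_n\|\to+\infty$.
\item\label{t:iv} Suppose that $\sum_n\epsilon_n<+\infty$ and let $\vp\in\vZ$. Then
\[
\sum_{n\geq1}\big(\|\vy_{n-1}-\vy_n-\gamma\vnu\|^2+\|\vB\vy_n-\vB\vp\|^2\big)<+\infty,
\]
the sequence $(\|\vy_n+n\gamma\vnu-\vp\|)_{n\in\NN}$ converges, and $\scal{\vy_n-\vp}{\vt_n-\vnu}\to0$. If also $\sum_nn\epsilon_n^2<+\infty$, then the left-hand side of \eqref{e:vel} is $o(1/N)$.
\item\label{t:v} If $\sum_n\epsilon_n<+\infty$ and the problem is consistent, then $(\vy_n)_{n\in\NN}$ converges weakly to a point whose components solve \eqref{e:pri} and \eqref{e:dual}.
\end{enumerate}
\end{theorem}

\begin{proof}
Multiplying $\vA$, $\vS$ and $\vB$ by $\gamma$ multiplies $\vnu$, $\vt_n$, $\delta_i$ and $\|L_i\|$ by $\gamma$. We may therefore assume that $\gamma=1$. The symbol $\lesssim$ denotes an inequality up to a factor that depends only on the numbers listed in \ref{t:i}.

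\medskip\noindent\emph{Step 1: choice of the norms.}
Take $\theta\in\left]0,1\right[$ with $4\sum_{i\geq1}\|L_i\|^2/\delta_i\leq\theta^2\delta_0$, and set $\tau_i=\theta\delta_i/2$ for $0\leq i\leq m$. Then $\sum_{i\geq1}\|L_i\|^2/\tau_i\leq\tau_0$. Let $\vP$ multiply the $i$th component by $\mu_i+\tau_i$. For $\vx-\vx'=(\zeta_i)_{0\leq i\leq m}$ and $\vh=(h_i)_{0\leq i\leq m}$, the inequality $2\|L_i\|ab\leq\tau_ia^2+\|L_i\|^2b^2/\tau_i$ gives
\begin{align*}
\scal{\vS\vx-\vS\vx'}{\vh}&\leq\sum_{i=0}^m\mu_i\|\zeta_i\|\|h_i\|+\sum_{i=1}^m\|L_i\|\big(\|\zeta_i\|\|h_0\|+\|h_i\|\|\zeta_0\|\big)\\
&\leq\tfrac12|\vx-\vx'|^2+\tfrac12|\vh|^2.
\end{align*}
Taking $\vh=\vP^{-1}(\vS\vx-\vS\vx')$ proves \eqref{e:Lip}.

Since $1-2(\mu_i+\tau_i)-(2\beta_i)^{-1}=(1-\theta)\delta_i>0$, we can choose $0<\eta<\min\{1,\beta\}$ such that the operator $\vR$ which multiplies the $i$th component by $(\beta_i-\eta)^{-1}$ satisfies
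\begin{equation}\label{e:margin}
(\forall\vh\in\KKK)\quad2|\vh|^2+\tfrac12\|\vh\|_{\vR}^2+3\eta\|\vh\|^2\leq\|\vh\|^2.
\end{equation}
Here $\|\vh\|_{\vR}^2=\scal{\vh}{\vR\vh}$. We also have
\begin{equation}\label{e:coco}
\scal{\vx-\vx'}{\vB\vx-\vB\vx'}\geq\|\vB\vx-\vB\vx'\|_{\vR^{-1}}^2+\eta\|\vB\vx-\vB\vx'\|^2.
\end{equation}
Set $K=4/\eta$ and $\Psi(\vf)=|\vf|_*^2-\|\vf\|^2$. By \eqref{e:margin}, $|\cdot|^2\leq\frac12\|\cdot\|^2$, and hence $\Psi(\vf)\geq\|\vf\|^2$.

The following inequality is a form of the one-step estimate of \cite{MT}, and we use it twice. Suppose that $\vX=\vU-\vf$, $\vX'=\vU-\vh-\vf'$ and $|\vf|_*\leq|\vh|+\sigma$, with $\sigma\geq0$. Then
\begin{multline}\label{e:one}
\|\vX\|^2+\Psi(\vf)+\eta(\|\vh\|^2+\|\vf\|^2)\\
\leq\|\vX'\|^2+\Psi(\vf')+2\scal{\vU}{\vX-\vX'}-\tfrac12\|\vh\|_{\vR}^2+K\sigma^2.
\end{multline}
Indeed, $\|\vX\|^2-\|\vX'\|^2-2\scal{\vU}{\vX-\vX'}=\|\vf\|^2-\|\vh+\vf'\|^2$, while
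\begin{gather*}
\|\vh+\vf'\|^2+\Psi(\vf')=\|\vh\|^2+2\scal{\vh}{\vf'}+|\vf'|_*^2\geq\|\vh\|^2-|\vh|^2,\\
|\vf|_*^2+\eta\|\vf\|^2\leq(1+\eta)^2\big(|\vh|^2+\sigma^2/\eta\big)\leq|\vh|^2+2\eta\|\vh\|^2+K\sigma^2.
\end{gather*}
Together with \eqref{e:margin}, these give \eqref{e:one}.

\medskip\noindent\emph{Step 2: the recursion.}
For $n\geq0$ let $\va_n=\vx_n-\vy_n\in\vA\vy_n$. Denote the starting point $\vy_{-1}$ by $\vy'$, and redefine $(\vy_n,\va_n)=(\vy_0,\va_0)$ for all $n<0$. For $n\in\mathbb Z$ set
\[
\vs_n=\vS\vy_n,\quad\vb_n=\vB\vy_n,\quad\vd_n=\Delta\vy_n,\quad\ve_n=\Delta\vs_n,\quad\vr_n=\va_n+\vs_n+\vb_{n-1},\quad\omega_n=\scal{\vr_n-\vnu}{\vnu}.
\]
These sequences are admissible, and $\omega_n\geq0$ by Lemma \ref{l:nu}\ref{l:i}. By \eqref{e:alg},
\begin{equation}\label{e:rec}
(\forall n\in\mathbb Z)\quad\vd_n+\vr_n=\Delta\ve_n+\vxi_n,
\end{equation}
where $\vxi_n=\vt_0$ for $n\leq0$, $\vxi_1=\veps_1+\vS\vy'-\vS\vy_0$, and $\vxi_n=\veps_n$ for $n\geq2$. In particular $\|\vxi_0\|+\|\vxi_1\|\lesssim\epsilon_0+\epsilon_1$. Note also that $\|\vnu\|\leq\|\vt_0\|\leq\epsilon_0$.

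\medskip\noindent\emph{Step 3: comparison with a forward-backward orbit.}
Fix $(\vp,\vq)\in\gra\vM$, and define
\[
\vp_0=\vp,\qquad\vp_n=J_{\vA+\vS}(\vp_{n-1}-\vB\vp_{n-1}),\qquad\vq_n=\vp_{n-1}-\vp_n\in(\vA+\vS)\vp_n+\vB\vp_{n-1}.
\]
Since $\beta>1/2$, $\Id-\vB$ is nonexpansive. As $\vp=J_{\vA+\vS}(\vp-\vB\vp+\vq)$, we get $\|\vq_n\|\leq\|\vq_1\|\leq\|\vq\|$. Lemma \ref{l:nu}\ref{l:i} and \eqref{e:Phi} then give
\begin{equation}\label{e:qn}
\|\vq_n-\vnu\|^2\leq\Phi(\vq),\qquad0\leq2\scal{\vq_n-\vnu}{\vnu}\leq\Phi(\vq).
\end{equation}
With $\vu$ as in Lemma \ref{l:nu}\ref{l:ii}, set
\[
\vU_n=\vy_n-\vp_n+5K\vnu,\qquad\vg_n=\ve_n-\vu,\qquad\vX_n=\vU_n-\vg_n.
\]
Let $n\geq1$ and $\vk_n=\Delta\vU_n=\vd_n+\vq_n$. By \eqref{e:Lip} and Lemma \ref{l:nu}\ref{l:ii} with $(\vx,\vq)=(\vy_{n-1},\vr_{n-1})$,
\[
|\vg_n|_*\leq|\vS\vy_n-\vS(\vy_{n-1}-\vnu)|_*+2\sqrt{\omega_{n-1}}\leq|\vk_n|+\sigma_n,\qquad\sigma_n=|\vq_n-\vnu|+2\sqrt{\omega_{n-1}}.
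\]
By \eqref{e:qn}, $\sigma_n^2\leq\Phi(\vq)+8\omega_{n-1}$. By \eqref{e:rec}, $\Delta\vX_n=\vq_n-\vr_n+\vxi_n$. The monotonicity of $\vA+\vS$, \eqref{e:coco} and \eqref{e:qn} give
\begin{align*}
\scal{\vU_n}{\vr_n-\vq_n}&\geq\scal{\vy_{n-1}-\vp_{n-1}+\vk_n}{\vb_{n-1}-\vB\vp_{n-1}}+5K\scal{\vnu}{\vr_n-\vq_n}\\
&\geq\eta\|\vb_{n-1}-\vB\vp_{n-1}\|^2-\tfrac14\|\vk_n\|_{\vR}^2+5K\omega_n-\tfrac52K\Phi(\vq).
\end{align*}
Define
\[
V_n=\|\vX_n\|^2+\Psi(\vg_n)+8K\omega_n,\qquad G_n=\|\vk_n\|^2+\|\vg_n\|^2+\|\vb_{n-1}-\vB\vp_{n-1}\|^2+\omega_n.
\]
Then $\|\vU_n\|^2\leq2V_n$. Applying \eqref{e:one} to $(\vU,\vh,\vf,\vf')=(\vU_n,\vk_n,\vg_n,\vg_{n-1})$, we obtain
\begin{equation}\label{e:V}
V_n+\eta G_n\leq V_{n-1}+6K\Phi(\vq)+3\sqrt{V_n}\,\|\vxi_n\|.
\end{equation}
Since $\vg_0=-\vu$ and $\vr_0=\vt_0$, we have $V_0\lesssim D_0^2$. Summing \eqref{e:V} shows that $V^*=\max_{0\leq n\leq N}V_n$ satisfies $V^*\lesssim D_N^2+N\Phi(\vq)+D_N\sqrt{V^*}$. Solving for $V^*$ and summing \eqref{e:V} again, we get
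\begin{equation}\label{e:Vb}
V^*+\sum_{n=1}^NG_n\lesssim D_N^2+N\Phi(\vq).
\end{equation}
Since $\vy_N+N\vnu-\vp=\vU_N-5K\vnu-\sum_{n=1}^N(\vq_n-\vnu)$, \eqref{e:pos} follows from \eqref{e:qn} and \eqref{e:Vb}. Moreover, $\vr_n-\vnu=(\vq_n-\vnu)-\vk_n+\Delta\vg_n+\vxi_n$ for $n\geq1$, and $\Phi(\vr_n)=\|\vr_n-\vnu\|^2+2\omega_n$. Hence
\begin{equation}\label{e:avg}
\sum_{n=0}^N\Phi(\vr_n)\lesssim D_N^2+N\Phi(\vq).
\end{equation}

\medskip\noindent\emph{Step 4: a Lyapunov function that involves no reference point.}
Take moving averages with $\alpha=1/(64K)$, and set
\[
\vh_n=\Delta\wh\vd_n,\qquad\vf_n=\wh\vd_n+\wh\vr_n=\Delta\wh\ve_n+\wh\vxi_n,
\]
where the last equality is the average of \eqref{e:rec}. Lemma \ref{l:av} applies to the three pairs
\[
(\vy_n,\va_n),\qquad(\vy_n,\vs_n),\qquad(\vy_{n-1}-\vR^{-1}\vb_{n-1},\vb_{n-1});
\]
for the last one this follows from \eqref{e:coco}. Denote their covariances by $C_n^A$, $C_n^S$, $C_n^B$, and their sum by $C_n$. We have $\wh\vd_n=\Delta\wh\vy_n$ and
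\begin{align*}
\scal{\wh\vd_n}{\Delta\wh\vb_{n-1}}&=\scal{\wh\vd_{n-1}-\vR^{-1}\Delta\wh\vb_{n-1}}{\Delta\wh\vb_{n-1}}+\|\Delta\wh\vb_{n-1}\|^2_{\vR^{-1}}+\scal{\vh_n}{\Delta\wh\vb_{n-1}}\\
&\geq\alpha\Delta C_n^B+\alpha^2C_n^B-\tfrac14\|\vh_n\|_{\vR}^2.
\end{align*}
Adding the inequalities of Lemma \ref{l:av}\ref{a:i} for the first two pairs, we get
\begin{equation}\label{e:mono}
\scal{\wh\vd_n}{\Delta\wh\vr_n}\geq\alpha\Delta C_n+\alpha^2C_n-\tfrac14\|\vh_n\|_{\vR}^2.
\end{equation}
By Lemma \ref{l:av}\ref{a:ii}, $|\vf_n|_*\leq|\vh_n|+\sigma'_n$, where $\sigma'_n=4\alpha\sqrt{\chi_n}+|\wh\vxi_n|_*$ and $\chi_n=(1-2\alpha)\Delta C_n^S+2\alpha C_n^S$. The choice of $\alpha$ gives
\begin{equation}\label{e:sig}
K(\sigma'_n)^2\leq32K\alpha^2\chi_n+2K|\wh\vxi_n|_*^2=\tfrac\alpha2(1-2\alpha)\Delta C_n^S+\alpha^2C_n^S+2K|\wh\vxi_n|_*^2.
\end{equation}
Define
\[
W_n=\Phi(\wh\vr_n)+\Psi(\vf_n)+2\alpha C_n-\tfrac\alpha2(1-2\alpha)C_n^S.
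\]
Apply \eqref{e:one} to $(\vU,\vh,\vf,\vf')=(\wh\vd_n,\vh_n,\vf_n,\vf_{n-1})$, for which $\vX=-\wh\vr_n$ and $\vX'=-\wh\vr_{n-1}$. In view of \eqref{e:mono}, \eqref{e:sig} and $0\leq C_n^S\leq C_n$, this yields
\begin{equation}\label{e:W}
W_n+\eta(\|\vh_n\|^2+\|\vf_n\|^2)+\alpha^2C_n\leq W_{n-1}+2K|\wh\vxi_n|_*^2.
\end{equation}
From the definition of $W_n$ and \eqref{e:Phi},
\begin{equation}\label{e:Wb}
0\leq\|\wh\vr_n-\vnu\|^2+2\wh\omega_n+\|\vf_n\|^2\leq W_n\lesssim\Phi(\wh\vr_n)+\|\vf_n\|^2+C_n,
\end{equation}
and $W_0=\Phi(\vt_0)+\Psi(\vt_0)\lesssim\epsilon_0^2$. The functions $\Phi$ and $|\cdot|_*^2$ are convex, so their values at a moving average are at most the moving averages of their values. Summing \eqref{e:W} and using \eqref{e:sums} gives $\sum_{n=1}^N(\|\vf_n\|^2+C_n)\lesssim D_N^2$. Then \eqref{e:Wb}, \eqref{e:sums} and \eqref{e:avg} give
\begin{equation}\label{e:Wsum}
\sum_{n=0}^NW_n\lesssim D_N^2+N\Phi(\vq).
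\end{equation}

\medskip\noindent\emph{Step 5: the last iterate.}
Let $E_N=\|\vd_N+\vnu\|^2+\|\vt_N-\vnu\|^2$ be the left-hand side of \eqref{e:vel}. By \eqref{e:av},
\[
\vd_N+\vnu=(\alpha^{-1}-1)\vh_N+\vf_N-(\wh\vr_N-\vnu),\qquad\alpha(\vr_N-\vnu)=(\wh\vr_N-\vnu)-(1-\alpha)(\wh\vr_{N-1}-\vnu),
\]
and $\alpha\omega_N\leq\wh\omega_N$. Furthermore, $\vt_N-\vr_N=\Delta\vb_N$ and $\scal{\vt_N-\vnu}{\vnu}\geq0$. Hence \eqref{e:coco} gives
\[
\eta\|\vt_N-\vr_N\|^2\leq\scal{\vd_N}{\vt_N-\vr_N}\leq\|\vd_N+\vnu\|\,\|\vt_N-\vr_N\|+\omega_N.
\]
Combining these relations with \eqref{e:Wb} and \eqref{e:W}, we obtain
\begin{equation}\label{e:E}
E_N\lesssim W_N+W_{N-1}+\|\vh_N\|^2\lesssim W_{N-1}+|\wh\vxi_N|_*^2.
\end{equation}
By \eqref{e:W}, $W_{N-1}\leq W_k+2K\sum_{n=k+1}^{N-1}|\wh\vxi_n|_*^2$ for $0\leq k\leq N-1$. Summing over $k$ and using \eqref{e:E}, \eqref{e:Wsum} and \eqref{e:sums}, we conclude that
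\[
NE_N\lesssim\sum_{k=0}^{N-1}W_k+\sum_{n=1}^Nn|\wh\vxi_n|_*^2\lesssim D_N^2+N\Phi(\vq)+\sum_{n=1}^Nn\epsilon_n^2.
\]
This completes the proof of \ref{t:i}.

\medskip\noindent
\ref{t:ii}: By \eqref{e:pos}, $\limsup\|\vy_N/N+\vnu\|\leq c\sqrt{\Phi(\vq)}$ for every $\vq\in\ran\vM$, and $\inf\Phi(\ran\vM)=0$.

\medskip\noindent
\ref{t:iii}: The Cauchy--Schwarz inequality, applied to the tails of $(\epsilon_n)$, gives $D_N^2/N\to0$. Kronecker's lemma gives $N^{-1}\sum_{n=1}^Nn\epsilon_n^2\to0$. Thus $\limsup E_N\leq c\,\Phi(\vq)$ for every $\vq\in\ran\vM$, and $E_N\to0$.

Suppose now that $(\vy_n)$ has a bounded subsequence. Then $\vnu=0$ by \ref{t:ii}, so $\vt_n\to0$. The graph of $\vM$ is sequentially closed in the weak$\times$strong topology \cite[Proposition 20.38]{BC}. Hence any weak cluster point of the subsequence is a zero of $\vM$, and the problem is consistent.

\medskip\noindent
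\ref{t:iv}: Take $\vq=\vnu$ in Step 3. Then $\vq_n=\vnu$ by \eqref{e:qn}. Hence $\vp_n=\vp-n\vnu$, and $\vB\vp_n=\vB\vp$ by Lemma \ref{l:nu}\ref{l:iii}. Since $(D_N)$ is bounded, \eqref{e:Vb} shows that $(V_n)$ is bounded and $\sum_nG_n<+\infty$. This proves the summability claim.

By \eqref{e:V}, $(V_n)$ converges. As $\vg_n\to0$ and $\omega_n\to0$, the sequence $\|\vU_n\|=\|\vy_n+n\vnu-\vp+5K\vnu\|$ converges. The same holds with $\vp-\vnu\in\vZ$ in place of $\vp$. Subtracting the squares, we see that $\scal{\vy_n+n\vnu-\vp}{\vnu}$ converges, and therefore so does $\|\vy_n+n\vnu-\vp\|$. By monotonicity, Lemma \ref{l:nu}\ref{l:i} and \ref{t:iii},
\[
0\leq\scal{\vy_n-\vp}{\vt_n-\vnu}\leq\scal{\vy_n+n\vnu-\vp}{\vt_n-\vnu}\to0.
\]
Finally, $\sum_nW_n<+\infty$ by \eqref{e:Wsum}. If $\sum_nn\epsilon_n^2<+\infty$, then $\sum_nn|\wh\vxi_n|_*^2<+\infty$ by \eqref{e:sums}. From $nW_n\leq(n-1)W_{n-1}+W_{n-1}+2Kn|\wh\vxi_n|_*^2$ it follows that $(nW_n)$ converges. Its limit is $0$ because $(W_n)$ is summable. Thus $NE_N\to0$ by \eqref{e:E}.

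\medskip\noindent
\ref{t:v}: Here $\vnu=0$ and $\vZ=\zer\vM\neq\varnothing$. By \ref{t:iv}, $(\|\vy_n-\vp\|)$ converges for every $\vp\in\vZ$. As in \ref{t:iii}, every weak sequential cluster point of $(\vy_n)$ lies in $\vZ$. Opial's lemma \cite[Lemma 2.47]{BC} gives the conclusion.
\end{proof}

The strong convergence theorem of \cite{BPN} also extends to inconsistent problems. One component of $(\vy_n)$ may then converge while the whole sequence tends to infinity.

\begin{theorem}\label{t:2}
Suppose that Condition \ref{c:step} holds, that $\sum_n\epsilon_n<+\infty$, and that $\vp=(\overline x,\overline v_1,\ldots,\overline v_m)\in\vZ$.
\begin{enumerate}
\item If $A+B+Q$ is uniformly monotone at $\overline x$, then $y_n\to\overline x$ strongly.
\item If $A_j+B_j+Q_j$ is uniformly monotone at $\overline v_j$ for some $j$, then $w_{j,n}\to\overline v_j$ strongly.
\end{enumerate}
\end{theorem}

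\begin{proof}
In $\scal{\vy_n-\vp}{\vt_n-\vnu}$ the terms containing the operators $L_i$ cancel. What remains is the sum of the $m+1$ nonnegative terms that express the monotonicity of $A+B+Q$ and of the operators $A_i+B_i+Q_i$. This sum is at least $\phi(\|y_n-\overline x\|)$ in the first case, and at least $\phi(\|w_{j,n}-\overline v_j\|)$ in the second. It tends to $0$ by Theorem \ref{t:1}\ref{t:iv}.
\end{proof}

In \cite{BPN}, step $n$ uses approximations $\vS_n$ and $\vB_n$ such that $\vS_n-\vS$ and $\vB_n-\vB$ have summable Lipschitz constants and vanish at points independent of $n$. Such approximations satisfy \eqref{e:kappa} below.

\begin{corollary}\label{c:1}
Suppose that Condition \ref{c:step} holds. Let $(\vy_n)$ be generated by \eqref{e:alg}, without additive errors and with $(\vS,\vB)$ replaced at step $n$ by operators $(\vS_n,\vB_n)$ such that
\begin{equation}\label{e:kappa}
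(\forall\vx\in\KKK)\quad\|\vS_n\vx-\vS\vx\|+\|\vB_n\vx-\vB\vx\|\leq\kappa_n(1+\|\vx\|),\qquad\sum_n\kappa_n<+\infty.
\end{equation}
Then the following hold.
\begin{enumerate}
\item $\vy_n/n\to-\gamma\vnu$ strongly.
\item The sequence $(\vy_n)$ is bounded if and only if the problem is consistent. In that case it converges weakly to some $\vp\in\zer\vM$, and $\sum_n(\|\vy_{n+1}-\vy_n\|^2+\|\vB\vy_n-\vB\vp\|^2)<+\infty$.
\item If $\sum_nn^2\kappa_n^2<+\infty$, then the conclusions of Theorem \ref{t:1}\ref{t:iii} hold.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\rho_n=1+\max_{-1\leq k\leq n}\|\vy_k\|$. The iteration has the form \eqref{e:alg} with $\epsilon_{n+1}\leq3\gamma\kappa_n\rho_n$. By \eqref{e:pos}, there are constants $c_1,c_2,c_3\geq0$ such that
\[
\rho_N\leq c_1+c_2N+c_3\sum_{n=0}^{N-1}\kappa_n\rho_n.
\]
If the problem is consistent we can take $\vq=\vnu=0$, and then $c_2=0$. Gronwall's lemma gives $\rho_N\leq(c_1+c_2N)\exp(c_3\sum_n\kappa_n)$. Thus $\epsilon_{n+1}=O((n+1)\kappa_n)$. The first claim follows from Kronecker's lemma and Theorem \ref{t:1}\ref{t:ii}, and the third from Theorem \ref{t:1}\ref{t:iii}.

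If the problem is consistent, then $c_2=0$ and $(\vy_n)$ is bounded. If $(\vy_n)$ is bounded, then $\sum_n\epsilon_n<+\infty$. The problem is then consistent by Theorem \ref{t:1}\ref{t:iii}, and Theorem \ref{t:1}\ref{t:iv}--\ref{t:v} apply.
\end{proof}

We now show that the hypotheses of Theorem \ref{t:1}\ref{t:iii} are sharp. Below, $\mathbb C$ is regarded as a real Hilbert space and $\jj^2=-1$. The first example adapts the rotation by which Shehu \cite{Shehu} proved that the step size bound of \cite{MT} for two operators is tight.

\begin{example}[Condition \ref{c:step} is optimal]\label{x:1}
Let $\gamma>0$, $\beta_i>0$, $\mu_i\geq0$ and $\lambda_i>0$ be any numbers for which Condition \ref{c:step} fails with $\|L_i\|=\lambda_i$. Let $\Lambda$ be the symmetric matrix of order $m+1$ whose only nonzero entries are $\Lambda_{0i}=\Lambda_{i0}=\lambda_i$. Taking a Schur complement, we see that $\diag(\delta_i)-2\Lambda$ is not positive definite. By the Perron--Frobenius theorem, its smallest eigenvalue $-\vartheta\leq0$ has an eigenvector $\zeta$ with strictly positive entries.

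Let all the spaces be $\mathbb C$, and take $z=r_i=0$, $L_i=-\jj\lambda_i$, $Q_i=\jj\mu_i$ and $B_i=(1+\jj)/(2\beta_i)$, where the index $0$ refers to the operators on $\HH$. These operators have the prescribed constants, and $\vS=\jj(\diag(\mu_i)+\Lambda)$. The matrix
\[
\Theta=\gamma^{-1}(1-\jj)\Id+(1+2\jj)\vS+\jj\vB
\]
has entrywise real part $\diag(\delta_i)-2\Lambda$. Let $A_i$ be multiplication by $-(\Theta\zeta)_i/\zeta_i$. This number has real part $\vartheta\geq0$, so $A_i$ is maximally monotone. The identity $\vA\zeta+\Theta\zeta=0$ says that $\vy_n=(-\jj)^n\zeta$, $\vx_n=\vy_n+\gamma\vA\vy_n$ solves \eqref{e:alg} without errors. The problem is consistent, but neither $(\vy_n)$ nor $(\vy_{n-1}-\vy_n)$ converges.
\end{example}

\begin{example}[The exponent $2$ is optimal]\label{x:2}
Take $m=1$, $\HH=\ell^2(\NN;\mathbb C)\oplus\RR$, $\GG_1=\RR$ and $L_1(x,s)=s/5$. Let $A$ multiply the $k$th complex coordinate by $\jj2^{-k}$ and vanish on $\RR$. Let all other data and the starting points be zero. The problem is consistent, and Condition \ref{c:step} holds with $\gamma=\beta_i=1$ and $\mu_i=0$.

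For $4^k\leq n<4^{k+1}$, let the error have modulus $2^{-k}$, lie in the $k$th complex coordinate, and point in the direction of that coordinate of $y_{n-1}$ (in any direction if that coordinate is zero). Then $\epsilon_n\leq2/\sqrt n$, and $y_n=J_A(y_{n-1}+\varepsilon_{0,n})$. After $4^k$ of these steps, the $k$th coordinate has modulus
\[
2^{-k}\sum_{l=1}^{4^k}(1+4^{-k})^{-l/2}\geq2^ke^{-1/2}.
\]
Thus $\|\vt_n\|=\|Ay_n\|\geq e^{-1/2}$ infinitely often, although $\sum_n\epsilon_n^p<+\infty$ for every $p>2$. Since $\vy_{n-1}-\vy_n=\vt_n-\veps_n$, the differences do not tend to $\gamma\vnu=0$ either.
\end{example}

\begin{remark}\
\begin{enumerate}
\item Only \eqref{e:Lip}, \eqref{e:margin} and \eqref{e:coco} are used after Step 1. Theorem \ref{t:1} therefore holds for the three-operator method of \cite{MT} with any maximally monotone $\vA$, monotone $\mu$-Lipschitzian $\vS$ and $\beta$-cocoercive $\vB$, on the whole range $\gamma<2\beta/(1+4\beta\mu)$.
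\item An estimate on the last iterate is needed to obtain Theorem \ref{t:1}\ref{t:iii}. When $\vZ=\varnothing$, the series $\sum_n\Phi(\vr_n)$ need not converge, and \eqref{e:avg} controls only its Ces\`aro means. For consistent problems, bounds on the best iterate of the forward-reflected-backward method are given in \cite{TDN}. Passing from such a bound to the last iterate through a decreasing quantity goes back to \cite{BL} for the proximal point algorithm. Here that quantity is $W_n$.
\item If $\vnu\neq0$, Theorem \ref{t:1}\ref{t:iv} shows that $(\vy_n+n\gamma\vnu)$ is bounded. We make no claim about its weak convergence; see \cite{BDM} for this question in the case of averaged mappings. We have not tried to optimize the constant $c$.
\end{enumerate}
\end{remark}

\section{Application to structured minimization problems}\label{s:4}

We return to the minimization problem of \cite{CP,Vu,BPN}, now without assuming that it is feasible.

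\begin{example}\label{x:min}
Let $f\in\Gamma_0(\HH)$, and let $h\colon\HH\to\RR$ be convex with a $\beta_0^{-1}$-Lipschitzian gradient. For $1\leq i\leq m$, let $g_i,\ell_i\in\Gamma_0(\GG_i)$, with $\ell_i$ being $\beta_i$-strongly convex. Let $z$, $r_i$ and $L_i$ be as in Problem \ref{p:1}. Put $\GG=\GG_1\oplus\cdots\oplus\GG_m$, $Lx=(L_ix)_{1\leq i\leq m}$, and
\[
F=f+h-\scal{z}{\cdot}\in\Gamma_0(\HH),\qquad G\colon(b_i)_{1\leq i\leq m}\mapsto\sum_{i=1}^m(g_i\,\square\,\ell_i)(b_i-r_i),\quad G\in\Gamma_0(\GG),
\]
where $\square$ denotes infimal convolution. The primal problem is to minimize $F(x)+G(Lx)$, and the dual problem is to minimize $F^*(-L^*w)+G^*(w)$. Set
\[
\Omega_{\HH}=\dom F^*+L^*(\dom G^*),\qquad\Omega_{\GG}=\dom G-L(\dom F).
\]
The primal problem is feasible if and only if $0\in\Omega_{\GG}$, and the dual problem is feasible if and only if $0\in\Omega_{\HH}$. Let $\nu_{\HH}$ and $\nu_{\GG}$ be the elements of minimal norm in the closures of these two convex sets.
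\end{example}

\begin{corollary}\label{c:2}
In Example \ref{x:min}, suppose that Condition \ref{c:step} holds with all $\mu_i=0$. Write $w_n=(w_{i,n})_{1\leq i\leq m}$, and iterate
\[
\left\lfloor
\begin{array}{l}
y_n=\prox_{\gamma f}(x_n+\gamma z)\\
w_{i,n}=\prox_{\gamma g_i^*}(v_{i,n}-\gamma r_i)\\
x_{n+1}=y_n-\gamma L^*(2w_n-w_{n-1})-\gamma\nabla h(y_n)+\varepsilon_{0,n+1}\\
v_{i,n+1}=w_{i,n}+\gamma L_i(2y_n-y_{n-1})-\gamma\nabla\ell_i^*(w_{i,n})+\varepsilon_{i,n+1}.
\end{array}\right.
\]
\begin{enumerate}
\item\label{m:i} If $\sum_n\epsilon_n^2<+\infty$, then $y_{n-1}-y_n\to\gamma\nu_{\HH}$ and $w_{n-1}-w_n\to\gamma\nu_{\GG}$ strongly.
\item\label{m:ii} Suppose that $\sum_n\epsilon_n<+\infty$ and that the shifted problem
\begin{equation}\label{e:shift}
\underset{x\in\HH}{\text{\rm minimize}}\;\;F(x)+G(Lx+\nu_{\GG})
\end{equation}
has a Kuhn--Tucker point $(\overline x,\overline w)$, that is, $-L^*\overline w\in\partial F(\overline x)$ and $\overline w\in\partial G(L\overline x+\nu_{\GG})$. Then $(y_n)$ converges weakly to a solution of \eqref{e:shift}.
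\end{enumerate}
\end{corollary}

\begin{proof}
The iteration is Algorithm \ref{a:1} with $A=\partial f$, $B=\nabla h$, $A_i=\partial g_i^*$, $B_i=\nabla\ell_i^*$ and $Q=Q_i=0$. The required cocoercivity follows from the Baillon--Haddad theorem \cite[Corollary 18.17]{BC}. We have
\[
\vM(x,w)=\big(\partial F(x)+L^*w\big)\times\big(\partial G^*(w)-Lx\big).
\]

\ref{m:i}: By Theorem \ref{t:1}\ref{t:iii}, it suffices to show that $\vnu=(\nu_{\HH},\nu_{\GG})$. Clearly $\ran\vM\subset\Omega_{\HH}\times\Omega_{\GG}$, so $\vnu$ lies in the closure of this product. Any point of the product has the form $\vq=(a+L^*w,b-Lx)$ with $x\in\dom F$, $a\in\dom F^*$, $b\in\dom G$ and $w\in\dom G^*$. Let $\vq'=(a'+L^*w',b'-Lx')\in\vM(x',w')$, where $a'\in\partial F(x')$ and $b'\in\partial G^*(w')$. The Fenchel--Young inequality gives
\begin{align*}
\scal{(x,w)-(x',w')}{\vq-\vq'}&=\scal{x-x'}{a-a'}+\scal{w-w'}{b-b'}\\
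&\geq\scal{x}{a}-F(x)-F^*(a)+\scal{w}{b}-G(b)-G^*(w).
\end{align*}
Lemma \ref{l:nu}\ref{l:i} yields $\scal{\vq-\vnu}{\vnu}\geq0$. Hence $\vnu$ is the projection of $0$ onto the closure of $\Omega_{\HH}\times\Omega_{\GG}$, which is $(\nu_{\HH},\nu_{\GG})$.

\ref{m:ii}: With $\vp=(\overline x,\overline w)$ we have $(0,\nu_{\GG})\in\vM\vp$. By minimality of $\vnu$, $\nu_{\HH}=0$, and so $\vp\in\vZ$. In particular $(y_n)$ is bounded, by Theorem \ref{t:1}\ref{t:iv}. The point $\overline x$ solves \eqref{e:shift}; let $\varphi$ be the optimal value.

Write $\vt_n=(t_n,t'_n)\in\HH\oplus\GG$. Then $t_n-L^*w_n\in\partial F(y_n)$ and $w_n\in\partial G(Ly_n+t'_n)$. Adding the two subgradient inequalities gives
\[
F(y_n)+G(Ly_n+t'_n)\leq\varphi+\scal{\vy_n-\vp}{\vt_n-\vnu}+\scal{\overline w}{t'_n-\nu_{\GG}}.
\]
By Theorem \ref{t:1}\ref{t:iii}--\ref{t:iv}, $t'_n\to\nu_{\GG}$ and the right-hand side tends to $\varphi$. By weak lower semicontinuity, every weak sequential cluster point $x'$ of $(y_n)$ solves \eqref{e:shift}.

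Since $\varphi=\scal{\overline w}{\nu_{\GG}}-F^*(-L^*\overline w)-G^*(\overline w)$, the Fenchel--Young inequalities for $F$ at $(x',-L^*\overline w)$ and for $G$ at $(Lx'+\nu_{\GG},\overline w)$ are both equalities. Thus $(x',\overline w)\in\vZ$. If $x''$ is another such cluster point, Theorem \ref{t:1}\ref{t:iv}, applied to $(x',\overline w)$ and $(x'',\overline w)$, shows that $\|y_n-x'\|^2-\|y_n-x''\|^2$ converges. Hence $\scal{y_n}{x'-x''}$ converges, which forces $x'=x''$.
\end{proof}

\begin{remark}
If $\nu_{\GG}\neq0$, then $\scal{\nu_{\GG}}{b-Lx}\geq\|\nu_{\GG}\|^2>0$ for all $x\in\dom F$ and $b\in\dom G$. The limit of the dual differences is thus a certificate of primal infeasibility. In the same way, $\nu_{\HH}\neq0$ certifies dual infeasibility. Certificates of this kind are known for the Chambolle--Pock method \cite{ADLL,JMV}. Convergence to a solution of the closest feasible problem has been studied for that method \cite{Mal}, for the Douglas--Rachford method \cite{BM24}, and for the augmented Lagrangian method \cite{ACT}. The Chambolle--Pock and Douglas--Rachford methods iterate averaged mappings, and the augmented Lagrangian method is a proximal point algorithm on the dual. Corollary \ref{c:2} gives conclusions of the same type for the reflected scheme, in which all proximal steps of an iteration are independent of one another.
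\end{remark}

\end{document}
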